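# Limits of variationally correct operator learning: Sharp constants for least-squares losses and lower bounds for certified surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced basis neural operator of Qiu, Dahmen and Chen is trained and certified with a first-order system least-squares (FOSLS) loss, so it must predict the flux or stress together with the solution. We determine how much a different loss could save. We treat diffusion, and isotropic elasticity with variable Young's modulus and fixed Poisson ratio $\nu\in[0,1/2)$.

Suppose that, for a fixed prediction, a loss is a convex function of finitely many integrals of pointwise functions of the coefficient. Suppose also that it bounds the squared energy error for all measurable coefficients between two positive constants. We prove that it is at least $\theta$ times the energy-weighted FOSLS loss of one coefficient-independent equilibrated stress. The best constant is $1/(2-2\nu)$ in plane strain, $\min\{(1+\nu)/2,\,(1+\nu)/(3-3\nu)\}$ in three-dimensional elasticity, and $1$ for diffusion.

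We then consider arbitrary nonlinear decoders. For nontrivial data, a sum of short-range terms that bounds the squared error of one scalar output, the energy, for every prediction and coefficient cannot decay faster than $r^{-2s/d}$. This holds in the worst case over a $C^s$ ball for continuous codes of dimension $r$, and in the mean over bounded transforms of Matérn-type fields of smoothness $s$ for codes of $r$ bits.

## 1. Introduction

Surrogates for parametric partial differential equations are used when too many solves are needed to check each answer against a reference solution. Their accuracy must then be inferred from the prediction and the problem data. Bachmayr, Dahmen and Oster [2] call a residual loss *variationally correct* if it is equivalent to the error in a norm in which the problem is stable. Such a loss serves as both training objective and error certificate.

Qiu, Dahmen and Chen [1] realize this principle for diffusion and linear elasticity. They replace the dual norm of the residual by a FOSLS functional, which is an ordinary integral. Their reduced basis neural operator (RBNO) predicts the coefficients of a conforming basis for the pair of solution and flux. Nonlinear problems have since been treated in [3, 4]. The approach has a visible cost: the latent variables must represent a second field, in a strong norm, even if only the solution or one output is wanted. We ask whether another computable loss could avoid that cost.

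Guaranteed bounds from equilibrated stresses go back to Prager and Synge [5]; see [6] for the general duality theory and [7] for recent error identities for systems. These results construct particular bounds, and sharpness there means that a good auxiliary field recovers the error. In the negative direction, Kreuzer and Veeser [8, Lemma 2] show that finitely many evaluations of an unrestricted load cannot bound the residual norm. For a bounded coefficient one integral does give a bound, so our question is quantitative. Lower bounds for operator learning such as [9] concern the true error, which can be far below the error that can be certified.

In this work we freeze the prediction and regard the loss as a functional of the coefficient. Finitely many integrals can record the volume fractions of a fine mixture, but not its geometry. A reliable loss must therefore cover the worst geometry.

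We quantify this with the sequential laminates of Tartar and of Francfort and Murat [10], and with minimax and Fourier arguments from the theory of optimal energy bounds [11, 12]. For a scalar equation and one integral, the argument is close to classical relaxation followed by convex duality [13]. For systems, relaxation does not give a convex problem, and the Prager–Synge bound can be beaten. We find the exact factor. Our rate bounds combine the antipodal argument of nonlinear width theory [14] with a cut-and-paste step of the kind used for locally checkable proofs [15].

**Contributions.**

1. *A sharp converse to the Prager–Synge bound for systems.* A convex function of finitely many integrals that bounds the energy error for all coefficients with values in $[\alpha,\beta]$ dominates $\theta$ times a FOSLS loss (Theorem 1). The constant $\theta$ is algebraic, independent of the domain and of $\beta/\alpha$, and best possible. For the elasticity benchmark of [1] it equals $5/6$.
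2. *The cost of certification for a given encoder.* For such losses and finitely many codes, the best mean loss equals a conditional Voigt–Reuss gap up to the factor $\theta$ (Corollary 1). We also give a family with a one-point solution manifold on which no continuous finite-dimensional code gives a uniformly small loss (Corollary 2).
3. *No gain from weaker error measures.* Short-range additive losses cannot beat the rate $r^{-2s/d}$, even if they certify only the scalar energy output (Theorem 2). For homogeneous Dirichlet data and $L^2$ loads, this includes $L^2$ certificates.

Section 2 fixes the setting. Section 3 proves the comparison of losses, and Section 4 the lower bounds for surrogates. Section 5 discusses the hypotheses. The constant for elasticity is computed in Appendix A.

## 2. Background and orientation

### 2.1. Diffusion and elasticity in a common form

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\Gamma_D\subset\partial\Omega$ have positive measure, and put $\mathbb U=H^1_{0,\Gamma_D}(\Omega;\mathbb R^{d'})$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Let $G$ map $\mathbb R^{d'\times d}$ linearly onto a Euclidean space $Y$, and set $Dv=G\nabla v$. We assume that $\|D\cdot\|$ is equivalent to the $H^1$ norm on $\mathbb U$. This covers both models of [1]:

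- *Diffusion:* $d'=1$ and $D=\nabla$.
- *Elasticity:* $d'=d$, $Y$ consists of the symmetric matrices, and $Dv=\mathcal C^{1/2}\operatorname{sym}\nabla v$. Here $\mathcal C$ is the isotropic stiffness tensor with unit Young's modulus and Poisson ratio $\nu$, in plane strain if $d=2$.

Fix $0<\alpha<\beta$. The conductivity or Young's modulus $p$ ranges over the set $\mathfrak P$ of measurable functions $\Omega\to[\alpha,\beta]$. Given a Dirichlet lift $w\in H^1$ and a load $F\in\mathbb U'$, which includes the Neumann data, the solution $u(p)\in w+\mathbb U$ satisfies
$$(pDu(p),D\phi)=F(\phi),\qquad \phi\in\mathbb U .$$
The usual energy estimates give
$$\|Du(p)\|\le C,\qquad \|Du(p)-Du(q)\|\le C\|p-q\|_\infty. \tag{1}$$
The squared energy error of $v\in w+\mathbb U$ is
$$\mathcal E(v;p)=\int_\Omega p|D(u(p)-v)|^2=\max_{\phi\in\mathbb U}\Big\{2F(\phi)-\int_\Omega p\big(|Dv+D\phi|^2-|Dv|^2\big)\Big\}. \tag{2}$$

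The stress $\sigma(p)=pDu(p)$ belongs to the set of equilibrated fields
$$\Sigma_F=\{\tau\in L^2(\Omega;Y):(\tau,D\phi)=F(\phi)\text{ for all }\phi\in\mathbb U\}.$$
For $\tau\in\Sigma_F$, orthogonality gives the Prager–Synge identity
$$\mathcal M(v,\tau;p):=\int_\Omega\frac{|\tau-pDv|^2}{p}=\mathcal E(v;p)+\int_\Omega\frac{|\tau-\sigma(p)|^2}{p}. \tag{3}$$

This is the FOSLS loss of a state whose divergence residual vanishes. With the Neumann lift $z_N$ of [1], take $v=u^\circ+w$. For elasticity take $\mathcal C^{1/2}\tau=\sigma^\circ+z_N$; the loss of [1] then equals $\mathcal M$. For diffusion take $\tau=\sigma^\circ+z_N-f_1$; the loss of [1] omits the weight $1/p$ and lies between $\alpha\mathcal M$ and $\beta\mathcal M$.

Expanding the square gives
$$\mathcal M(v,\tau;p)=\Big[\int_\Omega\frac{|\tau|^2}{p}-2(\tau,Dw)\Big]-\Big[2F(v-w)-\int_\Omega p|Dv|^2\Big]. \tag{4}$$
By (3), the minimum of the first bracket over $\Sigma_F$ equals the maximum of the second over $w+\mathbb U$. Their common value is the *energy output*
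$$J(p)=F(u(p)-w)-(\sigma(p),Dw). \tag{5}$$
For $w=0$ it is the compliance.

### 2.2. Surrogates and losses

A surrogate consists of an encoder $p\mapsto c=E(p)$, a decoder $c\mapsto v_c$, and a loss $\mathcal L(c;p)$. The reported bound is $\mathcal L(E(p);p)$. In the RBNO, the code $c$ is the vector of reduced coefficients. We allow any decoder, and $\mathcal L(c;\cdot)$ may involve any auxiliary fields determined by $c$.

Fix a code and drop it from the notation. An *integral loss* has the form
$$\mathcal L(p)=\Psi(\Lambda(p)),\qquad \Lambda(p)=\int_\Omega\ell(x,p(x))\,dx\in\mathbb R^n. \tag{6}$$
Here $n$ is finite and $\Psi:\mathbb R^n\to\mathbb R$ is continuous. The integrand $\ell(x,t)$ is measurable in $x$ and continuous in $t\in[\alpha,\beta]$, with $\sup_t|\ell(\cdot,t)|\in L^1$. FOSLS losses with pointwise weights, and residuals tested against finitely many fixed functions, are of this form.

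The loss is *reliable for* $v$ if
$$\mathcal E(v;p)\le\mathcal L(p)\qquad\text{for all }p\in\mathfrak P. \tag{7}$$
By the stability estimates in [1, Appendix B], a constant multiple of the loss used there has this property for every prediction. We assume no reverse inequality.

## 3. Optimality of the least-squares loss

Let $Z$ be the set of unit vectors in $Y$ of the form $G(\mathbf b\otimes\mathbf k)$. These are the directions in which $Dv$ can jump across a plane. Testing the norm equivalence with oscillating functions shows that $G(\mathbf b\otimes\mathbf k)\ne0$ when $\mathbf b,\mathbf k\neq0$, so $Z$ is compact. It also spans $Y$. Hence
$$\theta:=\min_{\xi\in Y,\,|\xi|=1}\ \max_{\zeta\in Z}\,(\xi\cdot\zeta)^2\in(0,1]. \tag{8}$$

**Proposition 1.** *For diffusion, $\theta=1$. For elasticity with $0\le\nu<1/2$,*
$$\theta=\frac1{2(1-\nu)}\quad(d=2),\qquad \theta=\min\Big\{\frac{1+\nu}2,\ \frac{1+\nu}{3(1-\nu)}\Big\}\quad(d=3).$$

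The proof is in Appendix A.

### 3.1. Reliability on laminates

Let $\mathcal K$ be the convex hull of $\{\zeta\otimes\zeta:\zeta\in Z\}$. Let $\mathcal W$ be the compact set of tuples $\omega=(t_1,t_2,\rho,M)$ with $\alpha\le t_1\le t_2\le\beta$, $\rho\in[0,1]$ and $M\in\mathcal K$. With $\Delta=t_2-t_1$, define
$$B_\omega=t_1I+\rho\Delta\Big(I+\frac{(1-\rho)\Delta}{t_1}M\Big)^{-1},\qquad \ell_\omega(x)=(1-\rho)\ell(x,t_1)+\rho\,\ell(x,t_2),$$
$$a_\omega=(1-\rho)t_1+\rho t_2,\qquad \frac1{h_\omega}=\frac{1-\rho}{t_1}+\frac\rho{t_2}.$$
The matrix $B_\omega$ is the effective tensor of a sequential laminate [10]. We prove directly the property that we need.

**Lemma 1.** *Let the integral loss (6) be reliable for $v$, and put $e=Dv$. For every measurable $\omega:\Omega\to\mathcal W$ with finitely many values and every $\phi\in\mathbb U$,*
$$2F(\phi)\le\Psi\Big(\int_\Omega\ell_\omega\Big)+\int_\Omega\Big[B_\omega(e+D\phi)\cdot(e+D\phi)-a_\omega|e|^2\Big]. \tag{9}$$

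*Proof.* Give a tuple rank zero if it describes a pure phase, that is, if $\rho\in\{0,1\}$ or $t_1=t_2$. Otherwise its rank is the least number $k$ of terms in a convex combination $M=\sum_{i\le k}\lambda_i\zeta_i\otimes\zeta_i$. We use induction on the sum of the ranks over the pieces of a finite partition on which $\omega$ is constant. If the sum is zero, (9) follows from (2) and (7).

Otherwise choose a piece $A$ of rank $k\ge1$. For its tuple, put
$$\zeta=\zeta_k,\qquad \rho'=\rho+(1-\rho)\lambda_k,\qquad \gamma=\rho/\rho'\in(0,1).$$
Choose $M'\in\mathcal K$ with $(1-\rho')M'=(1-\rho)\sum_{i<k}\lambda_i\zeta_i\otimes\zeta_i$. Then $\omega'=(t_1,t_2,\rho',M')$ has smaller rank. The matrices $S=B_\omega-t_1I$ and $S'=B_{\omega'}-t_1I$ are positive definite. From $\rho S^{-1}=\Delta^{-1}I+(1-\rho)M/t_1$ and its analogue for $S'$,
$$\gamma S^{-1}=S'^{-1}+(1-\gamma)\,\zeta\otimes\zeta/t_1 .$$

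On $A$, set $\eta=e+D\phi$, $\pi=S\eta/\gamma$ and $g=\zeta\cdot\pi/t_1$. Then $\eta':=\eta-(1-\gamma)g\zeta=S'^{-1}\pi$, and
$$\begin{aligned}\gamma B_{\omega'}\eta'\cdot\eta'+(1-\gamma)t_1|\eta+\gamma g\zeta|^2&=t_1|\eta|^2+\gamma(1-\gamma)t_1g^2+\gamma S'^{-1}\pi\cdot\pi\\&=t_1|\eta|^2+\gamma\,\eta\cdot\pi=B_\omega\eta\cdot\eta .\end{aligned} \tag{10}$$

Write $\zeta=G(\mathbf b\otimes\mathbf k)$. Let $\chi$ be a continuous $1$-periodic function with slope $-(1-\gamma)$ on $(0,\gamma)$ and slope $\gamma$ on $(\gamma,1)$. For $\tilde g\in C_c^\infty(\Omega)$, put
$$\phi_j=\phi+j^{-1}\tilde g(x)\chi(j\mathbf k\cdot x)\mathbf b,\qquad\text{so that}\qquad D\phi_j=D\phi+\tilde g\,\chi'(j\mathbf k\cdot x)\zeta+O(1/j).$$
Let $\omega_j=\omega$ outside $A$. On $A$, let $\omega_j=\omega'$ where $\chi'(j\mathbf k\cdot x)<0$, and let it be the pure phase $t_1$ elsewhere. By induction, (9) holds for $(\omega_j,\phi_j)$.

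Let $j\to\infty$. Then $\phi_j\rightharpoonup\phi$ in $\mathbb U$. By periodic averaging, $\int\ell_{\omega_j}\to\int\ell_\omega$ and $\int a_{\omega_j}|e|^2\to\int a_\omega|e|^2$. The quadratic term on $A$ tends to the integral of the left side of (10) with $\tilde g$ in place of $g$. Outside $A$, its limit differs from the term in (9) by at most $\beta\int_{\Omega\setminus A}\tilde g^2$. Letting $\tilde g\to g\mathbf 1_A$ in $L^2$ and using (10) proves (9). ∎

The next lemma compares these laminates with a scalar expression that will turn out to be convex after minimization. This is the only place where the factor $\theta$ is lost.

**Lemma 2.** *Fix $t_1,t_2,\rho$, and write $a=a_\omega$, $h=h_\omega$. For all $e,\xi\in Y$,*
$$\min_{M\in\mathcal K}B_\omega(e+\xi)\cdot(e+\xi)-a|e|^2\le\theta h\,|e+\xi/\theta|^2-\theta a|e|^2 .$$

*Proof.* We have $0\le M\le I$ and $B_\omega^{-1}=f(M)$, where
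$$f(y)=\frac1{t_1}\Big(1-\frac{\rho\Delta}{a+(1-\rho)\Delta y}\Big).$$
This function is concave on $[0,1]$, with $f(0)=1/a$ and $f(1)=1/h\ge 1/a$. Hence $B_\omega^{-1}\ge a^{-1}I+(h^{-1}-a^{-1})M$. For $\eta=e+\xi$ it follows that
$$B_\omega\eta\cdot\eta\le\max_{\pi\in Y}\big[2\pi\cdot\eta-a^{-1}|\pi|^2-(h^{-1}-a^{-1})M\pi\cdot\pi\big].$$
The bracket is concave in $\pi$ and affine in $M$, and $\mathcal K$ is compact and convex. We may therefore exchange the minimum over $M$ with the maximum over $\pi$. By (8), $\max_{M}M\pi\cdot\pi\ge\theta|\pi|^2$, so
$$\min_MB_\omega\eta\cdot\eta\le\max_\pi\Big[2\pi\cdot\eta-\Big(\frac\theta h+\frac{1-\theta}a\Big)|\pi|^2\Big].$$
Insert $\eta=\theta(e+\xi/\theta)+(1-\theta)e$ and maximize the two parts separately. The result is at most $\theta h|e+\xi/\theta|^2+(1-\theta)a|e|^2$. ∎

### 3.2. The sharp comparison

**Theorem 1.** *Let $v\in w+\mathbb U$, and let $\mathcal L=\Psi\circ\Lambda$ be an integral loss that is reliable for $v$.*

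1. *If $\Psi$ is convex, there is one $\tau\in\Sigma_F$ such that*
$$\mathcal L(p)\ge\theta\,\mathcal M(v,\tau;p)\qquad\text{for all }p\in\mathfrak P. \tag{11}$$
2. *For general continuous $\Psi$ and each $z\in\mathbb R^n$, there is $\tau_z\in\Sigma_F$ such that $\mathcal L(p)\ge\theta\mathcal M(v,\tau_z;p)$ for all $p$ with $\Lambda(p)=z$.*

*The constant in (11) is best possible. For every $\Omega$, $\Gamma_D$, $\alpha<\beta$ and $\theta'>\theta$, there are data $w,F$, a prediction $v$ and a reliable loss consisting of one integral such that no $\tau\in\Sigma_F$ satisfies (11) with $\theta'$.*

By (3) and (11), a loss that is only asked to control the solution also controls the distance from $\sigma(p)$ to a field determined by the code. Any surrogate certified by such a loss can therefore be given a stress decoder, with no further latent variables, whose FOSLS loss $\mathcal M$ is at most $\mathcal L/\theta$. For nonconvex $\Psi$, the same holds once the $n$ integrals are appended to the code.

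*Proof of Statement 1.* Put $e=Dv$. For $\xi\in L^2(\Omega;Y)$, define
$$\mathcal I(\xi)=\inf\sum_i\lambda_i\Big[\mathcal L(p_i)+\int_\Omega p_i\big(2e\cdot\xi_i+|\xi_i|^2/\theta\big)\Big].$$
The infimum runs over all finite convex combinations $\xi=\sum_i\lambda_i\xi_i$ and all $p_i\in\mathfrak P$. We first show that
$$\mathcal I(D\phi)\ge2F(\phi)\qquad\text{for all }\phi\in\mathbb U. \tag{12}$$

*Reduction to one integral.* Fix $\phi$. Let $T\subset\mathbb R^n\times\mathbb R$ consist of the pairs $(z,y)$ formed by the two integrals in (9), as $\omega$ varies. Alternating two choices of $\omega$ on fine stripes shows that $\overline T$ is convex. By Lemma 1, $\overline T$ misses the open convex set
$$O=\{(z,y):y+\Psi(z)<2F(\phi)\}.$$
Since $O$ projects onto all of $\mathbb R^n$, a separating hyperplane is not vertical. Thus there is an affine function $\Psi_0\le\Psi$ with $y+\Psi_0(z)\ge2F(\phi)$ on $T$. Write $\Psi_0(\Lambda(p))=\int\ell^0(x,p(x))\,dx$, where the scalar $\ell^0$ is an affine function of $\ell$. Then
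$$2F(\phi)\le\int_\Omega\big[\ell^0_\omega+B_\omega(e+D\phi)\cdot(e+D\phi)-a_\omega|e|^2\big]$$
for every $\omega$ with finitely many values.

*Convexification.* Take a dense sequence in $\mathcal W$, choose at each $x$ the best of its first $j$ elements, and let $j\to\infty$. Dominated convergence and Lemma 2 give
$$2F(\phi)\le\int_\Omega V(x,D\phi)\,dx,\qquad V(x,\xi)=\min_{t_1,t_2,\rho}\big[\ell^0_\omega-\theta a_\omega|e|^2+\theta h_\omega|e+\xi/\theta|^2\big]. \tag{13}$$
We claim that $V(x,\cdot)$ is convex. For real $y$, let
$$\psi(y)=\min_{t\in[\alpha,\beta]}\big[\ell^0(x,t)-\theta t|e(x)|^2+\theta ty^2\big].$$
The number $h_\omega y^2$ is the minimum of $(1-\rho)t_1y_1^2+\rho t_2y_2^2$ subject to $(1-\rho)y_1+\rho y_2=y$. Therefore $V(x,\xi)=\psi^c(|e+\xi/\theta|)$, where
$$\psi^c(y)=\inf\{(1-\rho)\psi(y_1)+\rho\psi(y_2):(1-\rho)y_1+\rho y_2=y\}.$$
This is the convex envelope of $\psi$ on $\mathbb R$. It is even and hence nondecreasing on $[0,\infty)$, which proves the claim.

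Taking $t_1=t_2=t$ gives $V(x,\xi)\le\ell^0(x,t)+t(2e\cdot\xi+|\xi|^2/\theta)$. For $D\phi=\sum_i\lambda_i\xi_i$, apply convexity in (13), then this bound with $t=p_i(x)$, and finally $\Psi_0\le\Psi$. This yields (12).

*Construction of the stress.* The functional $\mathcal I$ is convex and bounded above on bounded sets. Since $\mathcal I(0)\ge0$, it is finite everywhere. By (12) and the Hahn–Banach theorem for convex majorants, the map $D\phi\mapsto2F(\phi)$ extends to a linear functional on $L^2(\Omega;Y)$ dominated by $\mathcal I$. The extension is bounded, so it equals $2(\tau,\cdot)$ for some $\tau\in\Sigma_F$. Thus, for all $p$ and $\xi$,
$$2(\tau-pe,\xi)-\theta^{-1}\int_\Omega p|\xi|^2\le\mathcal L(p).$$
The choice $\xi=\theta(\tau-pe)/p$ gives (11). ∎

*Proof of Statement 2.* We may assume that $z$ lies in the range of $\Lambda$, which is bounded. For $\varepsilon>0$ there is $C_\varepsilon$ such that $\Psi(z')\le\Psi(z)+\varepsilon+C_\varepsilon|z'-z|$ on that range. The right side is convex in $z'$ and defines a reliable loss. Statement 1 gives $\tau_\varepsilon\in\Sigma_F$ with
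$$\theta\mathcal M(v,\tau_\varepsilon;p)\le\Psi(z)+\varepsilon\qquad\text{whenever }\Lambda(p)=z.$$
The fields $\tau_\varepsilon$ are bounded in $L^2$ as $\varepsilon\to0$. A weak limit point has the required property, because $\Sigma_F$ is weakly closed and $\mathcal M$ is weakly lower semicontinuous in $\tau$. ∎

*Proof of sharpness.* Let the unit vector $e\in Y$ attain the minimum in (8). Choose $v=w$ linear with $Dv=e$, and let $F(\phi)=\alpha(e,D\phi)$. Let $P$ be the orthogonal projection onto $D\mathbb U$. Since $p\ge\alpha$, (2) gives
$$\mathcal E(v;p)\le\alpha^{-1}\|P((p-\alpha)e)\|^2. \tag{14}$$

For $\psi\in H^1_0(\Omega;\mathbb R^{d'})$, extended by zero, the real and imaginary parts of $\widehat{D\psi}(\mathbf k)$ are multiples of elements of $Z$. Plancherel's theorem therefore gives $\|e\cdot D\psi\|\le\sqrt\theta\,\|D\psi\|$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near a point $x_0$. Let $g\in L^2$ be supported in a small ball $A$ about $x_0$, and write $P(ge)=D\phi$. Then
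$$\|D\phi\|^2=(ge,D(\chi\phi))\le\sqrt\theta\,\|g\|\,\big(\|D\phi\|+C\|\phi\|\big).$$
The map $g\mapsto\phi$ is compact from $L^2$ to $L^2$, so its norm on $L^2(A)$ tends to zero as $A$ shrinks. Fix $\theta<\theta_1<\theta_2<\theta'$. For small $A$ we obtain $\|P(ge)\|^2\le\theta_1\|g\|^2$.

Split $p-\alpha$ into its parts on and off $A$. By (14) and Young's inequality, the loss
$$\mathcal L(p)=\frac{\theta_2}\alpha\int_A(p-\alpha)^2+C\int_{\Omega\setminus A}(p-\alpha)^2$$
is reliable for large $C$. Suppose that $\mathcal L\ge\theta'\mathcal M(v,\tau;\cdot)$. Taking $p\equiv\alpha$ forces $\tau=\alpha e$. Taking $p=\alpha+t\mathbf 1_A$ then gives $\theta_2/\alpha\ge\theta'/(\alpha+t)$, which fails for small $t>0$. ∎

The loss in this example is equivalent to $\mathcal M(v,\alpha e;\cdot)$. The constant is thus also sharp among losses that are equivalent to the full error of solution and stress.

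## 4. Lower bounds for certified surrogates

### 4.1. The cost of a given encoder

For the functional $\mathcal M$, the role of arithmetic and harmonic means in random media is known; see [16]. Theorem 1 extends the resulting formula to all convex integral losses.

**Corollary 1.** *Let $p$ be a random element of $\mathfrak P\subset L^2$, and let $E$ be a measurable encoder with finitely many values. Put*
$$a_c=\mathbb E[p\mid E(p)=c],\qquad h_c=\mathbb E[1/p\mid E(p)=c]^{-1},\qquad R=\mathbb E\big[J(h_{E(p)})-J(a_{E(p)})\big].$$
*The infimum of $\mathbb E\,\mathcal L(E(p);p)$ over all decoders and all reliable integral losses with convex $\Psi$ lies in $[\theta R,R]$.*

*Proof.* Fix $v_c$ and $\tau_c$, and take the conditional expectation of (4). This replaces $p$ by $h_c$ in the first bracket and by $a_c$ in the second. The minimum over $v_c$ and $\tau_c$ is therefore $J(h_c)-J(a_c)$. The loss $\mathcal M$ is admissible, and every other admissible loss is at least $\theta\mathcal M$ by Theorem 1. ∎

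Next we use the antipodal family of Hobby and Rice [17]. For $\mathbf z$ in the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$, divide $(0,1)$ into consecutive intervals of lengths $z_0^2,\dots,z_k^2$. Let $S_{\mathbf z}$ equal $\operatorname{sign}z_i$ on the $i$th interval. The map $\mathbf z\mapsto S_{\mathbf z}\in L^2(0,1)$ is continuous and odd, and $S_{\mathbf z}$ has at most $k$ jumps.

Let $\Omega=(0,1)^2$, let $\Gamma_D$ consist of the two vertical sides, and let $F=0$. For diffusion take $w=1-x_1$; these are the boundary data of the Darcy benchmark in [1]. For elasticity take $w$ linear with $|Dw|=1$ and uniaxial stress along $x_1$. For every layered coefficient $p=p(x_2)$ we have $u(p)=w$, so the solution manifold of this family is one point.

**Corollary 2.** *For these data, let each $\mathcal L(c;\cdot)=\Psi_c\circ\Lambda_c$, $c\in\mathbb R^r$, be an integral loss with $n$ integrals that is reliable for $v_c$. Assume that $p\mapsto(E(p),\Lambda_{E(p)}(p))$ is $L^2$-continuous on layered coefficients. Then, whatever $r$ and $n$ are,*
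$$\sup_{p\text{ layered}}\mathcal L(E(p);p)\ge\theta\,\frac{(\beta-\alpha)^2}{2(\alpha+\beta)}.$$

*Proof.* Put $a=(\alpha+\beta)/2$, $h=2\alpha\beta/(\alpha+\beta)$, and $p_{\mathbf z}=a+\frac{\beta-\alpha}2S_{\mathbf z}(x_2)$ for $\mathbf z\in\mathbb S^{r+n}$. By the Borsuk–Ulam theorem, some pair $p_{\pm\mathbf z}$ has the same code and the same $n$ integrals. Statement 2 of Theorem 1 provides one $\tau$ for both. At almost every point, one of the two coefficients equals $\alpha$ and the other $\beta$. By (4), the average of their two values of $\mathcal M$ is at least $J(h)-J(a)=a-h$, which gives the claim. ∎

In particular, no integral loss is equivalent on $\mathfrak P$ to $\mathcal E(w;\cdot)$ alone.

### 4.2. Rates for short-range losses

We now ask much less of the certificate. Let each $\mathcal L(c;\cdot)$ be a real function on a parameter class $\mathfrak P_0\subset\mathfrak P$. The loss *certifies* $J$ if there are numbers $j_c$ such that
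$$|J(p)-j_c|^2\le\mathcal L(c;p)\qquad\text{for all codes }c\text{ and all }p\in\mathfrak P_0. \tag{15}$$
By (5), each of the following implies (15) after the loss is multiplied by a constant:

- the loss bounds the squared $H^1\times L^2$ error of a predicted solution and stress, as in [1];
- the loss is a single integral and is reliable in the sense of (7), by Theorem 1;
- the loss bounds $\|u(p)-v_c\|^2$, where $w=0$ and $F=(f,\cdot)$ with $f\in L^2$.

The loss has *range at most* $\delta$ if
$$\mathcal L(c;p+g_1+g_2)+\mathcal L(c;p)=\mathcal L(c;p+g_1)+\mathcal L(c;p+g_2) \tag{16}$$
whenever the four coefficients lie in $\mathfrak P_0$ and the supports of $g_1$ and $g_2$ are more than $\delta$ apart. An integral of a function of $p$ and its derivatives has range zero. A sum of arbitrary functions of the restrictions of $p$ to patches of diameter at most $\delta$ has range at most $\delta$. This includes losses that solve local problems exactly.

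**Lemma 3.** *Assume (15) and (16). Let $p$, $q$, their pointwise minimum $p\wedge q$ and their pointwise maximum $p\vee q$ lie in $\mathfrak P_0$. If $(p-q)_+$ and $(q-p)_+$ have supports more than $\delta$ apart, then for every code $c$,*
$$\Big(\int_\Omega|p-q|\,|Du(p\vee q)|^2\Big)^2\le2\mathcal L(c;p)+2\mathcal L(c;q).$$

*Proof.* Use $u(p\vee q)$ as a competitor in the maximum that defines $J(p\wedge q)$. This gives
$$J(p\wedge q)-J(p\vee q)\ge\int_\Omega|p-q|\,|Du(p\vee q)|^2 .$$
By (15), the square of the left side is at most $2\mathcal L(c;p\wedge q)+2\mathcal L(c;p\vee q)$. Now apply (16) with base coefficient $p\wedge q$ and increments $(p-q)_+$ and $(q-p)_+$. ∎

**Assumption 1.** The coefficient is $p=\Phi(m)$, where $\Phi:\mathbb R\to[\alpha,\beta]$ has a positive, bounded and Lipschitz derivative. The field $m$ is Gaussian in $L^2(\Omega)$. Its Cameron–Martin space contains $C_c^\infty(\Omega)$, and on these functions the Cameron–Martin norm is at most $C\|\cdot\|_{H^{s+d/2}(\mathbb R^d)}$.

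**Theorem 2.** *Let $s>0$, and assume that $Du(p)\not\equiv0$ for all $p\in\mathfrak P$. In each case below there are $c_0,r_0>0$, independent of the surrogate, such that the stated bound holds for all $r\ge r_0$ and every loss that certifies $J$ and has range at most $c_0r^{-1/d}$.*

1. *Let $\mathfrak P_0=\{\bar p+g|_\Omega:\|g\|_{C^s(\mathbb R^d)}\le(\beta-\alpha)/2\}$, where $\bar p=(\alpha+\beta)/2$. If $E:\mathfrak P_0\to\mathbb R^r$ is continuous in the supremum norm, then*
$$\sup_{p\in\mathfrak P_0}\mathcal L(E(p);p)\ge c_0\,r^{-2s/d}.$$
2. *Let Assumption 1 hold, and let $\mathfrak P_0$ have full probability. If the encoder and the loss are measurable and $E$ takes at most $2^r$ values, then*
$$\mathbb E\,\mathcal L(E(p);p)\ge c_0\,r^{-2s/d}.$$

*Proof.* We will choose a cube $Q\Subset\Omega$ and then a large constant $K$. Let $N$ be the least $d$th power with $N\ge Kr$. Divide $Q$ into $N$ cubes of side $\varepsilon$, so that $\varepsilon$ is comparable to $r^{-1/d}$. Fix $\varphi\in C_c^\infty((1/4,3/4)^d)$ with $0\le\varphi\le1$ and $\bar\varphi=\int\varphi>0$, and let $\varphi_i$ be its rescaled copy on the $i$th cube.

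The supports of the $\varphi_i$ are more than $\varepsilon/2$ apart, which exceeds the range of the loss if $c_0$ is small. Moreover,
$$\int\varphi_i\le|Q|/N,\qquad \sum_i\varphi_i\overset{*}{\rightharpoonup}\bar\varphi\,\mathbf 1_Q\quad(r\to\infty). \tag{17}$$
All limits below are uniform in the surrogate.

*Statement 1.* For a small fixed $\kappa>0$, the coefficients $p_y=\bar p+\kappa\varepsilon^s\sum_iy_i\varphi_i$ lie in $\mathfrak P_0$ for all $y\in[-1,1]^N$. For $\mathbf z\in\mathbb S^r$, let $y_i$ be the mean of $S_{\mathbf z}$ on $((i-1)/N,i/N)$. By the Borsuk–Ulam theorem, one such $y$ satisfies $E(p_y)=E(p_{-y})$. All but at most $r$ of its entries have modulus one.

Put $g=\min\{1,|Du(\bar p)|^2\}$, and choose $Q$ with $\int_Qg>0$. By (1) and (17),
$$\int_\Omega|p_y-p_{-y}|\,|Du(p_y\vee p_{-y})|^2\ge2\kappa\varepsilon^s\Big(\bar\varphi\int_Qg-\frac{|Q|}K-o(1)\Big).$$
For large $K$ and $r$, the right side is at least a fixed multiple of $\varepsilon^s$. The minimum and maximum of $p_{\pm y}$ belong to the same family of coefficients, so Lemma 3 applies and gives the claim.

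*Statement 2.* Scaling gives $\|\sum_iy_i\varphi_i\|_{H^j}^2\le C\varepsilon^{d-2j}|y|^2$ for integers $j\ge0$, and interpolation extends this to $j=s+d/2$. For small fixed $\kappa$, the map $y\mapsto\kappa\varepsilon^s\sum_iy_i\varphi_i$ is thus a contraction from Euclidean $\mathbb R^N$ into the Cameron–Martin space. Let $\gamma_i$ be independent standard normal variables. It follows that the covariance of
$$\tilde m=\kappa\varepsilon^s\sum_i\gamma_i\varphi_i$$
is dominated by that of $m$. We may therefore realize $m=m_0+\tilde m$, with a Gaussian $m_0$ independent of the $\gamma_i$. The quantity $t=\|\tilde m\|_\infty$ satisfies $\mathbb Et^2\le C\varepsilon^{2s}\log N$.

Let $\mathcal G$ be the $\sigma$-algebra generated by $m_0$ and the $|\gamma_i|$. Given $\mathcal G$, the signs $y_i=\operatorname{sign}\gamma_i$ are independent and uniform, and the code $c$ is a function of $y$. Draw $y'$ independently from the conditional law of $y$ given $\mathcal G$ and $c$. The resulting coefficient $p'$ has the same law and the same code as $p$. Almost surely, all $2^N$ sign choices give coefficients in $\mathfrak P_0$. Since $\Phi$ is increasing, these include $p\wedge p'$ and $p\vee p'$.

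Put $\bar y_i=\mathbb E[y_i\mid\mathcal G,c]$. Conditionally on $\mathcal G$, the entropies in bits satisfy $\sum_iH(y_i\mid c)\ge H(y\mid c)\ge N-r$. By Pinsker's inequality, a sign with mean $\bar y$ has entropy at most $1-\bar y^2/(2\ln2)$. Therefore
$$\sum_i\mathbb E[\bar y_i^2\mid\mathcal G]\le2r,\qquad \mathbb P(y_i\ne y_i'\mid\mathcal G)=\tfrac12\big(1-\mathbb E[\bar y_i^2\mid\mathcal G]\big). \tag{18}$$

Let $g(m)=\min\{1,\Phi'(m)|Du(\Phi(m))|^2\}$, and choose $Q$ with $\int_Q\mathbb Eg(m)>0$. Define the $\mathcal G$-measurable weights
$$W_i=\min\{1,|\gamma_i|\}\int_\Omega\varphi_i\,g(m_0)\in[0,|Q|/N].$$
By (1), $\|g(m_0)-g(m)\|_{L^1}\le Ct$. Independence and (17) then give
$$\mathbb E\sum_iW_i\longrightarrow c_1:=\mathbb E\min\{1,|\gamma_1|\}\;\bar\varphi\int_Q\mathbb Eg(m)>0 .$$

Expand $\Phi$ about $m_0$, and use (1) to replace $u(p\vee p')$ by $u(\Phi(m_0))$. This yields
$$X:=\int_\Omega|p-p'|\,|Du(p\vee p')|^2\ge2\kappa\varepsilon^s\sum_iW_i\mathbf 1_{\{y_i\ne y_i'\}}-Ct^2 .$$
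By (18), $\mathbb EX\ge\kappa\varepsilon^s\big(c_1-2|Q|/K-o(1)\big)$. For large $K$ and $r$, this is at least $\kappa c_1\varepsilon^s/2$. Finally, Lemma 3 gives $(\mathbb EX)^2\le\mathbb EX^2\le4\,\mathbb E\,\mathcal L(E(p);p)$. ∎

### 4.3. Sharpness of the rates and the benchmark problems

**The FOSLS loss attains the exponent.** Suppose that the code determines a coefficient $q_c\in\mathfrak P$. The decoder $v_c=u(q_c)$, $\tau_c=\sigma(q_c)$ gives
$$\mathcal M(v_c,\tau_c;p)\le C\|p-q_c\|_\infty^2 .$$
On the $C^s$ ball, piecewise polynomials with $r$ coefficients, clipped to $[\alpha,\beta]$, give $\|p-q_c\|_\infty\le Cr^{-s/d}$. A partition of unity on this precompact set makes the choice of coefficients continuous. So Statement 1 is sharp in order.

For a stationary Matérn field of smoothness $s$, samples lie in $C^{s'}$ for every $s'<s$. The $C^{s'}$ ball of radius $R$ is covered by $2^r$ supremum-norm balls of radius $CRr^{-s'/d}$ [18]. Taking $R=C\sqrt{\log r}$ and using Gaussian tails gives $\mathbb E\mathcal M\le Cr^{-2s'/d}\log r$. So the exponent in Statement 2 is sharp for these fields.

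**The true error can be much smaller.** The continuous one-dimensional code $E=J$ reproduces the energy output exactly. For a second example, take diffusion on a smooth domain with $\Gamma_D=\partial\Omega$, $w=0$, a smooth load $f\ne0$, and noninteger $s$. Schauder estimates bound the solutions in $C^{s+1}$, so linear spaces of dimension $r$ achieve an $L^2$ error of order $r^{-(s+1)/d}$. By Theorem 2, short-range losses cannot certify an $L^2$ error of smaller order than $r^{-s/d}$.

**The benchmarks of [1].** The elasticity experiment has $d=2$ and $\nu=0.4$, so $\theta=5/6$. For a given code, no reliable convex integral loss improves on FOSLS with a suitable stress by more than a factor $6/5$.

The Darcy and elasticity experiments use planar Gaussian fields with covariance $(1.5I-0.15\Delta)^{-2}$. On $C_c^\infty(\Omega)$ the Cameron–Martin norm is $\|(1.5I-0.15\Delta)\,\cdot\,\|$. If the exponential link is smoothly saturated at large values, Assumption 1 holds for the undiscretized fields with $s=1$. A network with $k$ single-precision outputs produces a code of $32k$ bits. For large $k$, its mean loss is therefore at least a constant times $1/k$. This holds for every architecture, every amount of training, every decoder and every loss covered by Theorem 2.

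## 5. Conclusions, limitations, and future work

Among reliable convex functions of finitely many integrals, the energy-weighted FOSLS loss is optimal up to the exact factor $\theta$. Thus the code behind any such certificate already represents the stress. For short-range additive losses, certifying only the energy output does not improve the convergence exponent on the classes considered.

Both theorems require a bound that is valid for every pair of prediction and coefficient, as variational correctness does. They do not cover estimators that are valid only for Galerkin solutions. Theorem 1 also needs reliability on all of $\mathfrak P$, and a loss designed for one low-dimensional family may do better. Its stress is obtained nonconstructively and need not depend linearly on the code, so the theorem gives no lower bound in terms of POD eigenvalues.

Theorem 2 needs both additivity and short range. For example, the two brackets in (4) enclose $J(p)$ in an interval of length $\mathcal M$. That enclosure is recomputed from $p$ and is not a loss of the form (15)–(16).

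Two questions remain open. The first is the best constant when the bulk and shear moduli vary independently. The second is how the certified $L^2$ error depends on the range of the loss once that range exceeds $r^{-1/d}$.

## Appendix A. Proof of Proposition 1

For diffusion, $Z$ is the whole unit sphere, so $\theta=1$. For elasticity, the inner maximum in (8) is a classical quantity [11, 12]. We derive it and then minimize over $\xi$.

Scaling $\mathcal C$ does not change $\theta$, so normalize the shear modulus to one and put $\kappa=1/(1-2\nu)\ge1$. For $\xi\in Y$ let $\sigma=\mathcal C^{1/2}\xi$. For $|\mathbf k|=1$,
$$\xi\cdot G(\mathbf b\otimes\mathbf k)=\mathbf b\cdot\sigma\mathbf k,\qquad |G(\mathbf b\otimes\mathbf k)|^2=|\mathbf b|^2+\kappa(\mathbf b\cdot\mathbf k)^2 .$$
Maximizing over $\mathbf b$ gives
$$\mathcal N:=\max_{\zeta\in Z}(\xi\cdot\zeta)^2=\max_{|\mathbf k|=1}\Big[|\sigma\mathbf k|^2-(\mathbf k\cdot\sigma\mathbf k)^2+\frac{(\mathbf k\cdot\sigma\mathbf k)^2}{\kappa+1}\Big].$$

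Let the extreme eigenvalues of $\sigma$ be $\bar\sigma\pm\varrho$, with $\varrho\ge0$. Changing the sign of $\sigma$ if necessary, assume $\bar\sigma\ge0$. With $y=\mathbf k\cdot\sigma\mathbf k-\bar\sigma\in[-\varrho,\varrho]$,
$$|\sigma\mathbf k|^2-(\mathbf k\cdot\sigma\mathbf k)^2=|(\sigma-\bar\sigma I)\mathbf k|^2-y^2\le\varrho^2-y^2 .$$
Equality holds in the plane of the extreme eigenvectors, where every such $y$ occurs. Maximizing over $y$, we find
$$\mathcal N=\begin{cases}\varrho^2+\bar\sigma^2/\kappa,&\bar\sigma\le\kappa\varrho,\\ (\bar\sigma+\varrho)^2/(\kappa+1),&\bar\sigma\ge\kappa\varrho.\end{cases}$$

For $d=2$ we have $|\xi|^2=\mathcal C^{-1}\sigma:\sigma=\varrho^2+\bar\sigma^2/\kappa$. For $d=3$, with middle eigenvalue $t$,
$$|\xi|^2=\varrho^2+\frac{\bar\sigma^2}\kappa+\frac{(t-2\nu\bar\sigma)^2}{2(1+\nu)} .$$
We need the maximum of $|\xi|^2/\mathcal N$, which is $1/\theta$. Since $\mathcal N$ does not depend on $t$, we take $t=\bar\sigma+\varrho$. The last numerator is then $(\varrho+\bar\sigma/\kappa)^2$.

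In the region $\bar\sigma\le\kappa\varrho$, the ratio is $1$ for $d=2$. For $d=3$, the Cauchy–Schwarz inequality bounds it by
$$1+\frac{1+1/\kappa}{2(1+\nu)}=\frac2{1+\nu}.$$
Equality holds at $\bar\sigma=\varrho$, which lies in the region because $\kappa\ge1$.

In the region $\bar\sigma\ge\kappa\varrho$, normalize $\bar\sigma+\varrho=1$. The ratio is then convex in $\varrho$, so it is largest at an endpoint. The endpoint $\bar\sigma=\kappa\varrho$ has been treated. At $\varrho=0$ the ratio is $2(1-\nu)$ for $d=2$ and $3(1-\nu)/(1+\nu)$ for $d=3$. Taking the larger of the values from the two regions proves the proposition. ∎
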